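\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\mb}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{n-1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sech}{sech}

\title{A Short Proof that Gradient Descent\\ Learns Orthogonal Dictionaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent from a random starting point solves some nonconvex problems quickly, even when they have exponentially many saddle points. Gilboa, Buchanan and Wright proved a guarantee of this kind for complete orthogonal dictionary learning. We give a short, self-contained proof of their theorem. One lower bound on the gradient shows that one quantity, the relative margin between the two largest coordinates of the iterate, grows geometrically until a solution is near. The margin cannot exceed one, and this bounds the number of iterations. No separate local analysis and no earlier result on the landscape is needed. The argument also allows more smoothing and larger steps, removes a term from the rate, and gives a failure probability that does not depend on the smoothing parameter.
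\end{abstract}

\section{Introduction}

Nonconvex problems in learning and signal processing are commonly attacked by running gradient descent from a random point. General theory says that this method avoids strict saddle points in the limit \cite{lee2016}, but it may need exponential time to get past them \cite{du2017}. A polynomial rate must therefore come from the structure of the problem, and it is useful to know how little structure suffices.

Dictionary learning, in which one seeks a basis that makes given data sparse, is a natural test case. Gilboa, Buchanan and Wright \cite[Theorem 2]{gbw} showed that randomly initialized Riemannian gradient descent on a smoothed $\ell^1$ objective approaches a column of an orthogonal dictionary in polynomially many steps. Their proof divides the trajectory into two phases. Far from a solution, they bound the gradient by series expansions, whose error terms force the smoothing parameter to be small. Near a solution, they change the measure of progress and invoke the landscape theorem of Sun, Qu and Wright \cite{sqw}.

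The main result of this note is a proof with one phase. We bound the population gradient with no additive error, and keep a factor that becomes large near a solution (Lemma \ref{lem:pop}). With this factor, the estimate that drives the iterate away from the saddle points remains strong enough all the way to the target neighborhood. The resulting rate is Theorem \ref{thm:main}, and the theorem of \cite{gbw} follows in its original form as Corollary \ref{cor:gbw}. Beyond elementary calculus and probability, we use two textbook facts: the symmetrization inequality and the count of sign patterns of linear functions.

\section{Related Work}

\paragraph{Dictionary learning on the sphere.}
Spielman, Wang and Wright \cite{sww} reduced complete dictionary learning to finding sparse vectors in a subspace. The objective used here was analyzed in \cite{sqw}. Our starting point is \cite{gbw}, from which we take the sets $\mathcal C_\zeta$, the directions $\mb u^{(i)}$, and the idea of a geometrically growing gap between coordinates. The cancellation in \eqref{eq:cancel}, the observation that a short step cannot turn a small coordinate into a leading one, and the statement of Lemma \ref{lem:vol} are also theirs. Everything that we use from that paper is proved here.

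\paragraph{Later first-order analyses.}
The closest later work is that of Bai, Jiang and Sun \cite{bjs}, who run subgradient descent with decreasing steps on the unsmoothed $\ell^1$ loss. Conditioning on the support makes their population calculation very short, and we condition in the same way. They also prove uniform concentration of subgradients without any smoothing. Their convergence proof rests on two gradient inequalities: one keeps the iterates in a good region, and the other moves them toward the solution. Related arguments treat multichannel blind deconvolution with the Huber loss \cite{qlz} and the log-cosh loss \cite{sc}. Wang, Zarifis and Diakonikolas \cite{wzd} recently derived a local gradient inequality for dictionary learning from a general alignment principle. These results concern other losses, data models or step rules than the theorem of \cite{gbw}. In our argument confinement and progress are the same inequality, so no recursion for the distance to the solution is needed.

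\paragraph{Tools.}
Lemma \ref{lem:pop} quantifies a concavity in the squared coordinates, in the spirit of the hidden convexity used by Belkin, Rademacher and Voss \cite{brv}. Lemma \ref{lem:conc} is the symmetrization and counting argument of Vapnik and Chervonenkis \cite{vc}, with the standard device of writing a monotone function as an average of thresholds. Our proof of Lemma \ref{lem:vol} uses the polar form of the Gaussian tail known as Craig's formula \cite{craig}.

\section{The Dictionary Learning Problem on the Sphere}

Let $n\ge2$. We observe $\mb y_k=\mb A_0\mb x_k$ for $k=1,\dots,p$, where $\mb A_0\in O(n)$ is unknown. The $\mb x_k$ are independent copies of a Bernoulli-Gaussian vector $\mb x=(b_jv_j)_{j\le n}$, with $b_j\sim\mathrm{Bern}(\theta)$ and $v_j\sim\mathcal N(0,1)$ all independent. The \emph{target solutions} are the columns of $\mb A_0$ and their negatives. The objective and its population version are
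\[
f(\mb q)=\frac1p\sum_{k=1}^p h_\mu(\mb q^*\mb y_k),\qquad F(\mb q)=\E f(\mb q),\qquad h_\mu(t)=\mu\log\cosh(t/\mu).
\]
Throughout, $0<\theta\le\frac12$ and $0<\mu\le1$, and $\nabla$ is the Euclidean gradient.

Riemannian gradient descent with step size $\eta>0$ maps $\mb q\in\Sph$ to
\begin{equation}\label{eq:step}
\mb q'=\exp_{\mb q}(-\eta\mb g)=\cos(\eta\norm{\mb g})\,\mb q-\beta\mb g,
\qquad \mb g=(\mb I-\mb q\mb q^*)\nabla f(\mb q),
\end{equation}
where $\beta=\sin(\eta\norm{\mb g})/\norm{\mb g}$, and $\beta=\eta$ if $\mb g=\mb 0$. The starting point $\mb q^{(0)}$ is uniform on $\Sph$ and independent of the data. The update commutes with orthogonal maps, and these preserve the uniform measure. We may therefore take $\mb A_0=\mb I$, so that the targets are $\pm\mb e_1,\dots,\pm\mb e_n$.

\section{Outline of the Geometry}

Write $\mb q=(\mb w,q_n)$ with $\mb w\in\R^{n-1}$. For $q_n>0$, define the \emph{margin}
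\[
\delta(\mb q)=1-\frac{\norm{\mb w}_\infty}{q_n}\le1 .
\]
It vanishes when another coordinate ties with $q_n$ for the largest magnitude, and equals one at $\mb e_n$. It is at least $\zeta/(1+\zeta)$ on the set
\[
\mathcal C_\zeta=\{\mb q\in\Sph: q_n\ge(1+\zeta)\norm{\mb w}_\infty\}.
\]

For $i<n$ with $q_i\ne0$, let
\[
\mb u^{(i)}=\sign(q_i)\,\mb e_i-\frac{|q_i|}{q_n}\,\mb e_n .
\]
This vector is orthogonal to $\mb q$, so \eqref{eq:step} gives $\mb u^{(i)*}\mb q'=-\beta\,\mb u^{(i)*}\nabla f(\mb q)$. If the step preserves the signs of $q_i$ and $q_n$, dividing by $q_n'$ yields the exact identity
\begin{equation}\label{eq:ratio}
\frac{|q_i'|}{q_n'}=\frac{|q_i|}{q_n}-\frac{\beta}{q_n'}\,\mb u^{(i)*}\nabla f(\mb q).
\end{equation}
A lower bound on $\mb u^{(i)*}\nabla f$ thus makes the margin grow. The data will enter only through
\[
\Delta=\sup_{\mb q\in\Sph}\norm{\nabla f(\mb q)-\nabla F(\mb q)}_\infty .
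\]

\section{Dictionary Learning Convergence Rate}

\subsection{The effect of the gradient on the margin}

We begin with the only fact about the landscape that the proof needs.

\begin{lemma}[Population gradient projection]\label{lem:pop}
If $\mb q\in\Sph$, $i<n$ and $0<|q_i|\le q_n$, then
\[
\mb u^{(i)*}\nabla F(\mb q)\ \ge\ \frac{\theta}{32}\cdot\frac{|q_i|}{\sqrt{\norm{\mb w}^2+\mu^2}}\cdot(q_n^2-q_i^2).
\]
\end{lemma}
\begin{proof} See Appendix \ref{app:dl}. \end{proof}

The last factor is at least $\delta(\mb q)q_n^2$, which is the source of geometric growth. For a nearly largest coordinate of $\mb w$, the middle factor is at least a constant times $n^{-1/2}$ until $\norm{\mb w}$ falls to order $\mu$. This is why no second phase is needed. From now on, fix $c=1/4000$.

\begin{lemma}[Geometric growth of the margin]\label{lem:step}
Fix any data. Let $\mb q\in\Sph$ have $q_n>0$ and $\delta=\delta(\mb q)>0$, and suppose that
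\[
\norm{\mb w}\ge\max\Big\{\frac{\mu}{4\sqrt2},\ 4\eta\sqrt n\Big\},\qquad
\Delta\le\frac{2c\,\theta\delta}{n^{3/2}} .
\]
Then $q_n'>0$ and $\delta(\mb q')\ge(1+c\eta\theta/n)\,\delta$.
\end{lemma}
\begin{proof} See Appendix \ref{app:dl}. \end{proof}

To apply this lemma, we need $\Delta$ to be small compared with the initial margin.

\begin{lemma}[Uniform gradient concentration]\label{lem:conc}
For $0<\varepsilon\le\theta$,
\[
\Prob[\Delta>\varepsilon]\le2n\,p^n\exp\Big(-\frac{p\varepsilon^2}{16\theta}\Big).
\]
\end{lemma}
\begin{proof} See Appendix \ref{app:aux}. \end{proof}

\begin{lemma}[Random initialization]\label{lem:vol}
For $\zeta>0$, with probability at least $1-2\zeta\log n$ some signed permutation maps $\mb q^{(0)}$ into $\mathcal C_\zeta$.
\end{lemma}
\begin{proof} See Appendix \ref{app:aux}. \end{proof}

\subsection{Convergence rate}

Distances below may be read as either geodesic or Euclidean.

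\begin{theorem}[Gradient descent convergence rate]\label{thm:main}
Let $0<\theta\le\frac12$, $0<\mu\le1$, $0<\zeta_0<1$, $s\ge\mu/(4\sqrt2)$ and $0<\eta\le s/(4\sqrt n)$. Randomly initialized Riemannian gradient descent on $f$ comes within distance $2s$ of a target solution after
\[
T\le\frac{2n}{c\,\eta\theta}\log\frac2{\zeta_0}
\]
iterations, with probability at least
\[
1-2\zeta_0\log n-2n\,p^n\exp\Big(-\frac{c^2p\,\theta\zeta_0^2}{16n^3}\Big).
\]
\end{theorem}
\begin{proof} See Appendix \ref{app:dl}. \end{proof}

The last term is small once $p/\log p$ exceeds a large constant times $n^4/(\theta\zeta_0^2)$, however small $\mu$ and $s$ are. Comparing parameters gives the original statement.

\begin{corollary}[Theorem 2 of \cite{gbw}]\label{cor:gbw}
There are positive numerical constants $c_3,c_5,c_6,c_7,c_8,C_2$ for which the following holds. Suppose that
\[
0<\zeta_0<1,\quad 0<\theta<\tfrac12,\quad \mu<\frac{c_6\sqrt{\zeta_0}}{n^{5/4}},\quad
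s>\frac{\mu}{4\sqrt2},\quad \eta<\frac{c_5\theta s}{n\log(np)} .
\]
Then randomly initialized Riemannian gradient descent on $f$ comes within distance $c_3s$ of a target solution after
\[
T<\frac{C_2}{\eta\theta}\Big(\frac1s+n\log\frac1{\zeta_0}\Big)
\]
iterations, with probability at least $1-2\zeta_0\log n-\Prob_y-c_8p^{-6}$. Here $y=c_7\theta(1-\theta)\zeta_0/n^{3/2}$ and
\[
\Prob_y=2n\left[\frac{48\sqrt n}{y}\Big(\frac{4\log(np)}{\mu}+\sqrt{\log(np)}\Big)\right]^n
\exp\Big(-\frac14\cdot\frac{py^2}{4+\sqrt2\,y}\Big).
\]
\end{corollary}
\begin{proof} See Appendix \ref{app:dl}. \end{proof}

\section{Discussion}

In this problem, leaving the saddle points and approaching a solution are both described by the growth of the margin. The terms $1/s$ and $c_8p^{-6}$ in Corollary \ref{cor:gbw} come from the second phase of the original proof, and the restriction on $\mu$ reflects the error in its series expansion. Theorem \ref{thm:main} drops both terms and asks only that $\mu\le1$.

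Like the original theorem, ours bounds the time of first entry into a neighborhood of a solution. We have not tried to optimize the constants or the sample size. The separable model and the phase retrieval problem, which \cite{gbw} analyzes separately, play no part in the proof.

\appendix

\section{Proofs - Dictionary Learning}\label{app:dl}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:pop}} (Population gradient projection)]
Let $Z\sim\mathcal N(0,1)$, and for $\sigma>0$ put
\[
\psi(\sigma)=\frac1\sigma\,\frac{d}{d\sigma}\E\,h_\mu(\sigma Z)=\frac1\sigma\,\E\big[|Z|\tanh(\sigma|Z|/\mu)\big].
\]
Here and below we may differentiate under the expectation, since $h_\mu'$ and $h_\mu''$ are bounded. Given $\mb b$, the variable $\mb q^*\mb x$ is centered Gaussian with variance $\sigma_{\mb b}^2=\sum_jb_jq_j^2$. Hence $F(\mb q)=\E\,h_\mu(\sigma_{\mb b}Z)$, and the chain rule gives
\[
\partial_jF(\mb q)=\theta q_j\,\E[\psi(\sigma_{\mb b})\mid b_j=1]\qquad\text{if }q_j\neq0 .
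\]
In $\mb u^{(i)*}\nabla F$, the terms with $b_i=b_n=1$ cancel. With $S=\sum_{j\ne i,n}b_jq_j^2$, what remains is
\begin{equation}\label{eq:cancel}
\mb u^{(i)*}\nabla F(\mb q)=\theta(1-\theta)\,|q_i|\;\E\Big[\psi\Big(\sqrt{S+q_i^2}\Big)-\psi\Big(\sqrt{S+q_n^2}\Big)\Big].
\end{equation}

We now bound the slope of $\psi$. Differentiation gives
\[
-\psi'(\sigma)=\sigma^{-2}\,\E\big[|Z|\,\rho(\sigma|Z|/\mu)\big],\qquad \rho(t)=\tanh t-t\sech^2t .
\]
For $t\ge0$ we have $\rho'(t)=2t\tanh t\,\sech^2t\ge2\tanh^2t\,\sech^2t$. So $\rho$ is increasing, and
\[
\rho(t)\ge\tfrac23\tanh^3t\ge\tfrac23\,t^3(1+t^2)^{-3/2},
\]
where the last step uses $\sinh t\ge t$. Keep only the event $|Z|\ge1$ in the expectation. Since $\E[|Z|\,\mathbf 1_{|Z|\ge1}]=\sqrt{2/(\pi e)}>\frac38$, we get
\[
-\psi'(\sigma)\ge\frac{3\rho(\sigma/\mu)}{8\sigma^2}\ge\frac{\sigma}{4(\sigma^2+\mu^2)^{3/2}} .
\]
Let $A=\sqrt{S+q_i^2+\mu^2}$ and $B=\sqrt{S+q_n^2+\mu^2}$, so that $A\le B\le\sqrt2$. Integrating the slope bound, the difference inside the expectation in \eqref{eq:cancel} is at least
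\[
\frac14\Big(\frac1A-\frac1B\Big)=\frac{q_n^2-q_i^2}{4AB(A+B)}\ge\frac{q_n^2-q_i^2}{16A}.
\]
The lemma follows because $A^2\le\norm{\mb w}^2+\mu^2$ and $1-\theta\ge\frac12$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:step}} (Geometric growth of the margin)]
Put $m=\norm{\mb w}_\infty$. The hypotheses give $q_n>m\ge\norm{\mb w}/\sqrt n\ge4\eta$. Also $q_n\ge1/\sqrt n$, since $q_n$ is the largest coordinate in magnitude.

For each unit vector $\mb a$, we have $\mb a^*\nabla F(\mb q)\le\E|\mb a^*\mb x|\le\sqrt\theta$. Thus $\norm{\mb g}\le\sqrt\theta+\sqrt n\,\Delta\le1$. It follows that $\beta\ge\eta/2$ and
\[
\norm{\mb q'-\mb q}\le\eta\le m/4 .
\]
In particular $0<q_n'\le2q_n$. Choose $i<n$ to maximize $|q_i'|$, the magnitude \emph{after} the step. Then $|q_i'|\ge3m/4$. So $q_i$ has the same sign as $q_i'$, and $|q_i|\ge m/2\ge\norm{\mb w}/(2\sqrt n)$.

Apply Lemma \ref{lem:pop} to this index, using $\sqrt{\norm{\mb w}^2+\mu^2}\le6\norm{\mb w}$ and $q_n^2-q_i^2\ge\delta q_n^2$. Since $\norm{\mb u^{(i)}}_1\le2$ and $1/n\le q_n^2$,
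\[
\mb u^{(i)*}\nabla f(\mb q)\ \ge\ \frac{\theta\delta q_n^2}{384\sqrt n}-2\Delta
\ \ge\ \Big(\frac1{384}-\frac1{1000}\Big)\frac{\theta\delta q_n^2}{\sqrt n}
\ \ge\ \frac{\theta\delta q_n^2}{1000\sqrt n}.
\]
Identity \eqref{eq:ratio} now gives
\[
\delta(\mb q')=1-\frac{|q_i'|}{q_n'}\ \ge\ \delta+\frac{\eta}{4q_n}\cdot\frac{\theta\delta q_n^2}{1000\sqrt n}\ \ge\ \Big(1+\frac{c\eta\theta}{n}\Big)\delta. \qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}} (Gradient descent convergence rate)]
By Lemmas \ref{lem:conc} and \ref{lem:vol}, with the stated probability we have $\Delta\le c\theta\zeta_0/n^{3/2}$ and some signed permutation maps $\mb q^{(0)}$ into $\mathcal C_{\zeta_0}$. Fix such an outcome, and apply that permutation to the data and to all iterates. This preserves the update rule, and it preserves $\Delta$ because $F$ is invariant under signed permutations. We may thus assume that $q_n^{(0)}>0$ and $\delta(\mb q^{(0)})\ge\zeta_0/2$.

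Let $T\le\infty$ be the first time at which $\norm{\mb w^{(T)}}\le s$, and put $\kappa=c\eta\theta/n$. By induction, Lemma \ref{lem:step} applies at every time before $T$, since the margin stays at least $\zeta_0/2$. For every finite $t\le T$ we therefore have $q_n^{(t)}>0$ and
\[
1\ge\delta(\mb q^{(t)})\ge(1+\kappa)^t\,\zeta_0/2 .
\]
If $s\ge1$, then $T=0$. Otherwise $\kappa<1$, so $\log(1+\kappa)\ge\kappa/2$ and $T\le(2/\kappa)\log(2/\zeta_0)$. The geodesic distance from $\mb q^{(T)}$ to $\mb e_n$, which bounds the Euclidean one, is $\arcsin\norm{\mb w^{(T)}}\le\pi s/2<2s$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:gbw}}]
Take $c_3=2$, $c_5=\frac14$, $c_6=1$, $c_7=c/4$, $C_2=8/c$, and any $c_8>0$. Then $\mu\le1$ and $\eta\le s/(4\sqrt n)$, so Theorem \ref{thm:main} applies. We may assume that $2\zeta_0\log n<1$ and $\Prob_y<1$, since otherwise the claim is empty.

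The first assumption gives $\zeta_0^{-3}>(2\log2)^3>2$. Hence $\log(2/\zeta_0)<4\log(1/\zeta_0)$, and the bound on $T$ follows.

For the probability, put $N=(\sqrt n/y)^n$. Then $\Prob_y\ge2nNe^{-py^2/16}$ and $p^n=(py^2/n)^nN^2\le e^{py^2}N^2$. Since $c\theta\zeta_0/n^{3/2}\ge4y$ and $\theta<\frac12$, the last failure term in Theorem \ref{thm:main} is at most
\[
2n\,p^ne^{-2py^2}\le2nN^2e^{-py^2}\le\Prob_y^2\le\Prob_y. \qedhere
\]
\end{proof}

\section{Proofs - Auxiliary Lemmas}\label{app:aux}

We use the following two classical facts.

\begin{itemize}
\item \emph{Symmetrization} \cite[Lemma 2.3.1]{vw}. Let $\mb x_1,\dots,\mb x_p$ be i.i.d., and let $\xi_1,\dots,\xi_p$ be independent uniform signs, independent of the $\mb x_k$. For a countable class of integrable functions $\phi$ and any $\lambda>0$,
\[
\E\exp\Big(\lambda\sup_\phi\Big|\sum_k\big(\phi(\mb x_k)-\E\phi(\mb x_k)\big)\Big|\Big)
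\le\E\exp\Big(2\lambda\sup_\phi\Big|\sum_k\xi_k\phi(\mb x_k)\Big|\Big).
\]
Our class is continuous in $\mb q\in\Sph$, so countability is no restriction.

\item \emph{Sign patterns} (Schl\"afli; see \cite{cover}). For any $\mb z_1,\dots,\mb z_p\in\R^{n+1}$, the number of vectors in $\{\pm1\}^p$ of the form $(\sign(\mb a^*\mb z_k))_{k\le p}$, with $\mb a\in\R^{n+1}$, is at most $2\sum_{j=0}^n\binom{p-1}{j}\le2p^n$.
\end{itemize}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:conc}} (Uniform gradient concentration)]
Given the data, let $\Sigma\subseteq\{\pm1\}^p$ be the set of sign patterns of the points $\mb z_k=(\mb x_k,-1)$. Then $\Sigma=-\Sigma$ and $|\Sigma|\le2p^n$. The identity
\[
\tanh(t/\mu)=\frac12\int_{-1}^1\sign\big(t-\mu\operatorname{artanh}r\big)\,dr
\]
shows that, for every $\mb q$, the vector $(\tanh(\mb q^*\mb x_k/\mu))_{k\le p}$ lies in the convex hull of $\Sigma$.

Fix $j\le n$. We have $\partial_jf(\mb q)=\frac1p\sum_k\tanh(\mb q^*\mb x_k/\mu)\,x_{kj}$, where $x_{kj}$ is the $j$th entry of $\mb x_k$. Put $\Delta_j=\sup_{\mb q\in\Sph}|\partial_jf(\mb q)-\partial_jF(\mb q)|$ and $\lambda=\varepsilon/(8\theta)\le\frac18$. Symmetrize, bound the supremum over the convex hull by a sum over $\Sigma$, and average first over the signs $\xi_k$:
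\begin{align*}
\E\,e^{\lambda p\Delta_j}
&\le\E\sum_{\mb\tau\in\Sigma}\exp\Big(2\lambda\sum_k\xi_k\tau_kx_{kj}\Big)
\le2p^n\,\E\prod_k\cosh(2\lambda x_{kj})\\
&=2p^n\big(1+\theta(e^{2\lambda^2}-1)\big)^p\le2p^ne^{4p\theta\lambda^2}.
\end{align*}
Markov's inequality gives $\Prob[\Delta_j>\varepsilon]\le2p^ne^{-p\varepsilon^2/(16\theta)}$. Now sum over $j$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:vol}} (Random initialization)]
Write $\mb q^{(0)}=\mb v/\norm{\mb v}$ with $\mb v$ standard Gaussian, and let $M=\max_{j<n}|v_j|$. By symmetry, the probability in question is $n\,\Prob[|v_n|\ge(1+\zeta)M]$.

Use polar coordinates for a planar Gaussian to write $v_n=R\cos\varphi$, where $R,\varphi,M$ are independent and $\Prob[R\ge t]=e^{-t^2/2}$. With $W=\exp(-M^2/(2\cos^2\varphi))$, this gives
\[
\Prob[|v_n|\ge aM]=\E\,W^{a^2}\qquad(a\ge1).
\]
At $a=1$ the left side is $1/n$ by symmetry. So $\E W=1/n$, and Jensen's inequality gives $\E\,W^{a^2}\ge n^{-a^2}$. Take $a=1+\zeta$ and put $t=2\zeta\log n$. Since $\log n\ge\frac12$, the probability in question is at least
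\[
n^{-2\zeta-\zeta^2}\ge e^{-t-t^2/2}\ge1-t. \qedhere
\]
\end{proof}

\end{document}
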